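\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\argmin}{\mathop{\rm arg~min}\limits}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Equivalence of Smooth Regression and One-Way Layouts for Finite Decision Problems and Its Applications to Fr\'echet Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
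Limit theorems and confidence regions for random objects are known mainly for i.i.d.\ samples, whereas in regression no two responses share a covariate value. We show that smoothness can replace replication in every complete separable response space. We assume that the conditional density of the covariate $X\in[0,1]^p$ given the response is bounded below and $\beta$-H\"older, $\beta\ge1$, with bounds that have moments of all orders. We compare a regression sample of size $n$ with a one-way layout, in which the covariate is confined to the nodes of a quadrature rule of mesh $h$, where $nh^{2\beta}\to0$. Every statistic with $\exp\{o(h^{-1/2})\}$ values in either experiment can be asymptotically reproduced in total variation in the other, from $1+\eta$ times as many observations, for any $\eta>0$. This holds although, for $\beta>2$, the Le Cam deficiency can tend to one. We extend the comparison to statistics with values in any complete separable metric space, with no entropy condition, at the price of constant factors in sample size and distance. In particular, every tight limit law of an estimator based on $k=o(n^{2\beta/(2\beta+p)})$ i.i.d.\ draws from a conditional distribution is attained by an estimator based on the regression sample. Confidence balls in bounded spaces carry over as well. The procedures are randomized and come from an existence argument. They are not the local Fr\'echet regression estimator.
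\end{abstract}

\section{Introduction}

Shapes, directions, trees and distributions are now routinely treated as random elements of a metric space, and their centre is usually described by the Fr\'echet mean [Fr\'echet (1948)]. For i.i.d.\ samples the distribution theory is rich. The sample mean may be asymptotically normal [Bhattacharya and Patrangenaru (2005)], may converge more slowly to a non-Gaussian limit [Eltzner and Huckemann (2019)], or may stick to a singular stratum [Hotz et al.\ (2013)]. [Petersen and M\"uller (2019)] let the Fr\'echet mean depend on a Euclidean covariate. They estimated it by Local Fr\'echet Regression (LFR), a Fr\'echet mean with local linear weights.

Much less is known about regression. [Petersen and M\"uller (2019), Sch\"otz (2022)] prove rates under entropy conditions on the response space. [Sch\"otz (2026), Im and Kurisu (2026)] remove these conditions for nonnegative weights, under geometric assumptions. [Iida, Shiraishi and Ogata (2025)] ask for asymptotic distributions and confidence regions in general metric spaces. They prove asymptotic normality in a Hilbert space, where LFR is linear, and treat other spaces through a kernel feature map $\Phi$. Their return to the original space assumes that the conditional mean of $\Phi(Y)$ is the feature of the conditional Fr\'echet mean. For a kernel with constant diagonal, such as the Gaussian kernel, this forces $\Phi(Y)$ to be a function of $X$. More recently, [Miyazaki and Im (2026)] obtained Gaussian inference on Riemannian manifolds, away from the cut locus, and [COIN (2026)] obtained criterion-based regions under assumptions that include convergence rates. Each of these works develops a theory of regression separately from the i.i.d.\ theory.

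No separate theory would be needed if the responses were replicated at a grid of covariate values. Nearby responses can stand in for replicates [Falk and Reiss (1992)], but this exploits at most two derivatives. Further smoothness is normally exploited by negative weights. These make sense for a linear statistic, but they do not correspond to any way of selecting a sample.

In this paper we show that one may nevertheless act as if the responses were replicated. The assumptions concern only the conditional density of the covariate given the response, which must be positive and $\beta$-smooth with bounds that have all moments. We compare the regression model with a one-way layout on quadrature nodes of mesh $h=o(n^{-1/(2\beta)})$. Theorem~\ref{th1} shows that the two are asymptotically equivalent, in both directions and with sample size ratio arbitrarily close to one, for all decision problems with bounded loss and $\exp\{o(h^{-1/2})\}$ actions. Its constants do not depend on the response space. Proposition~\ref{pr1} shows that some restriction on the number of actions is necessary. Theorem~\ref{th2} removes the restriction when the actions carry a metric, at the price of constant factors. It follows that tight limit laws of i.i.d.\ estimators are attained in regression, under undersmoothing, and that confidence balls carry over. We thus answer the question of [Iida, Shiraishi and Ogata (2025)] by changing the estimator. We prove nothing about the distribution of LFR itself.

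Asymptotic equivalence is classical for real responses with a specified family of noise distributions [Brown and Low (1996), Grama and Nussbaum (2002)]. From [Rei\ss{} (2008)] we take the idea of an approximation space on which a discrete and a continuous inner product agree. Those results transform one sample into the other, which is in general impossible in our model. We use instead the comparison by problems with a given number of actions, and the duality between Bayes risks and randomizations [Blackwell (1953), Le Cam (1964), Torgersen (1970)]. Our key estimate is a Lindeberg replacement for a smoothed maximum, a device used in [Chatterjee (2005), Korada and Montanari (2011)]. That a weak channel acts through its Fisher information is familiar from low-rank estimation [Lesieur, Krzakala and Zdeborov\'a (2015)]. Here each replacement is an inequality with no remainder, so errors do not accumulate over the observations. Theorem~\ref{th2} also uses a case of reverse hypercontractivity [Borell (1982), Mossel, Oleszkiewicz and Sen (2013)]. It starts from a list of candidates obtained by relabelling the data, as in [Hopkins et al.\ (2022)].

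Section~\ref{Sec2} describes the two experiments. Section~\ref{Sec3} treats finite decision problems, and Section~\ref{Sec4} treats statistics with values in a metric space. Section~\ref{Sec5} derives asymptotic distributions and confidence regions for Fr\'echet regression, and Section~\ref{Sec6} discusses limitations. All proofs are collected in the Appendix. We write $\leadsto$ for convergence in distribution and $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$.

\section{Fr\'echet Regression and the One-Way Layout}\label{Sec2}

Let $(\Omega,d)$ be a complete separable metric space, and let $(X,Y)\sim F$ take values in $[0,1]^p\times\Omega$. Write $F_Y$ for the law of $Y$ and $g_y$ for the conditional density of $X$ given $Y=y$, so that $F(dx,dy)=g_y(x)\,dx\,F_Y(dy)$. The density of $X$ and the conditional law of $Y$ are
\[
f(x)=\E[g_Y(x)],\qquad P_x(dy)=g_y(x)F_Y(dy)/f(x).
\]

\begin{definition}[{\textit{Fr\'echet regression function} [Petersen and M\"uller (2019)]}]
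\[
m_\oplus(x)=\argmin_{\omega\in\Omega}\int d^2(y,\omega)\,P_x(dy).
\]
\end{definition}

Existence and uniqueness of $m_\oplus(x)$ are needed only where it is mentioned. Fix $\beta\ge1$, put $\ell=\lceil\beta\rceil$, and fix constants $L_1,L_2,\ldots$. Let $\|g\|_\beta$ be the largest of the supremum norms of the derivatives of $g$ of orders $0,\ldots,\ell-1$ and the $(\beta-\ell+1)$-H\"older constants of those of order $\ell-1$. We denote by $\cF$ the class of laws $F$ that satisfy the following.
\begin{description}
\item[(H1)] There is a measurable $L:\Omega\to[1,\infty)$ such that $\|g_y\|_\beta\le L(y)$ and $g_y\ge1/L(y)$ on $[0,1]^p$, for all $y$.
\item[(H2)] $\E[L(Y)^j]\le L_j$ for all $j\ge1$.
\end{description}
Smoothness of $g_y$ is the usual assumption for LFR, and (H1) adds positivity. Nothing is assumed about $F_Y$ beyond (H2), and $g_y$ need only be measurable in $y$. The conditions hold with constant $L$ if $(X,Y)$ has a density on the product of $[0,1]^p$ and a compact manifold that is bounded below and uniformly $\beta$-H\"older in $x$. They hold with $L(y)=ce^{c|y|}$ for a $\beta$-H\"older regression function with standard Gaussian noise and uniform design.

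We now discretize the covariate. The Gauss--Radau rule has nodes $0=z_1<\cdots<z_\ell<1$ and positive weights, and it integrates polynomials of degree at most $2\ell-2$ on $[0,1]$ exactly [Davis and Rabinowitz (1984)]. Let $\pi^\bullet$ be its $p$-fold product, and let $\pi^\circ$ be the uniform law on $[0,1)^p$. Let $\cP$ be the space of polynomials of degree at most $\ell-1$ in each variable. Then
\begin{align}
\int\theta_1\theta_2\,d\pi^\bullet=\int\theta_1\theta_2\,d\pi^\circ\qquad(\theta_1,\theta_2\in\cP).\label{2.1}
\end{align}

\begin{definition}[\textit{Grouped model}]\label{de2}
Let $D\subset[0,1]^p$ be a nonempty disjoint union of cubes $c+h[0,1)^p$, and let $v$ be its volume. Let $\lambda_h$ equal Lebesgue measure outside $D$. On each cube, let it equal $h^p$ times the image of $\pi^\bullet$ under $z\mapsto c+hz$. The atoms of $\lambda_h$ are called nodes. Define
\[
F_h(dx,dy)=\frac{f(x)\,\lambda_h(dx)}{\int f\,d\lambda_h}\,P_x(dy).
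\]
\end{definition}

In a sample from $F_h$, the responses at a node $x$ are exactly i.i.d.\ from $P_x$. If $D=[0,1)^p$, the sample is a one-way layout with $(\ell/h)^p$ groups. If $D$ is a single cube with corner $x$, a sample of size $n$ contains of order $nh^p$ replicates at $x$.

A statistic is a measurable function of an i.i.d.\ sample. It is called randomized if it also uses independent random numbers. We write $\cL_Q(T)$ for the law of $T$ when the sample comes from $Q$. The letter $C$ denotes constants that depend only on $\beta$, $p$ and $(L_j)$. In particular, they do not depend on $\Omega$ or on the statistic.

\section{Equivalence for Finite Decision Problems}\label{Sec3}

In Theorems~\ref{th1} and \ref{th2}, we fix one of the two directions $(Q,Q')=(F,F_h)$ or $(Q,Q')=(F_h,F)$. We observe $n$ pairs from $Q$ and wish to reproduce a statistic of $n_0$ pairs from $Q'$, without knowing $F$.

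\begin{theorem}\label{th1}
Let $0<\eta\le1$ and $n\ge(1+\eta)n_0$. Let $T$ be a statistic of $n_0$ observations with values in a countable set. There is a randomized statistic $\hat T$ of $n$ observations such that, for every $F\in\cF$ and every nonempty finite set $\cC$,
\[
\big\|\cL_Q(\hat T)-\cL_{Q'}(T)\big\|_{\TV}\le P_{Q'}(T\notin\cC)+C\Big\{\frac{h^{1/2}\log(e|\cC|)}{\eta}+e^{-\eta^2n/8}+(nvh^{2\beta})^{1/2}\Big\}.
\]
If $T$ depends measurably on an auxiliary variable, then $\hat T$ can be chosen to do so as well.
\end{theorem}

The set $\cC$ may depend on $F$, and the last sentence covers randomized $T$. Fix $\eta$, and let $n\to\infty$ and $nvh^{2\beta}\to0$. Consider any decision problem with loss in $[0,1]$ and $M$ actions, where $\log M=o(h^{-1/2})$. By Theorem~\ref{th1}, a risk function attainable in one experiment with $n_0$ observations is attainable in the other with $n$, up to $o(1)$ uniformly over $\cF$. For $D=[0,1)^p$, any number of groups of larger order than $n^{p/(2\beta)}$ suffices. The groups can therefore be large when $\beta>p/2$.

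The reason is as follows. Condition on the responses and on the cubes that contain the covariates. The positions within the cubes are then independent. Each has its own unknown density, which is close to one and is nearly a polynomial. By \eqref{2.1}, a continuous position and a node carry the same Fisher information about this polynomial. Lemma~\ref{le1} shows that, for such weak observations, a slight excess of Fisher information suffices to reproduce any statistic of moderate entropy.

The whole sample, however, cannot be reproduced.

\begin{proposition}\label{pr1}
Let $\Omega$ be infinite, $\beta>2$, $L_j\ge2^j$, $1/h\in\mathbb{N}$ and $D=[0,1)^p$. Suppose that $n_0\le n\le An_0$ for a constant $A$, and that $n_0h^4\to\infty$. Then any randomized statistics $\hat T$ of $n$ observations with values in $([0,1]^p\times\Omega)^{n_0}$ satisfy
\[
\sup_{F\in\cF}\big\|\cL_F(\hat T)-F_h^{\otimes n_0}\big\|_{\TV}\to1.
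\]
\end{proposition}

Thus, for $n^{-1/4}\ll h\ll n^{-1/(2\beta)}$, the equivalence above holds while the Le Cam deficiency tends to its largest possible value.

The condition on the mesh cannot be dropped. Let $g_y\equiv1$, and add to it on each cube a smooth bump of height $ch^\beta$ that has integral zero and vanishes at the nodes. This leaves $F_h$ unchanged, but it is detectable from $F$ when $nvh^{2\beta}\to\infty$.

Positivity in (H1) cannot be dropped either. Let $p=1$ and $\beta=2$, let $X$ be uniform, and let $Y$ be binary with $P(Y=1\mid X=x)=\delta+x^2/2$. Take $h\asymp n^{-0.26}$. The replicates at $0$ distinguish $\delta=0$ from $\delta=n^{-0.7}$. The regression sample does not, because the squared Hellinger distance per observation is $O(\delta^{3/2})=o(1/n)$.

\section{Statistics with Values in a Metric Space}\label{Sec4}

Theorem~\ref{th1} applies to an estimator with values in a compact manifold, after rounding to a fine net. In a space of large or infinite dimension, no fixed net is small enough. The next theorem builds a net from the data. Put
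\[
\Delta=h^{1/3}+e^{-n_0}+(nvh^{2\beta})^{1/2}.
\]

\begin{theorem}\label{th2}
There is a constant $C$ with the following property. Let $(\cA,\rho)$ be a complete separable metric space, and let $T$ be an $\cA$-valued statistic of $n_0$ observations. Let $R\in\mathbb{N}$ and $n\ge CRn_0$. There is a randomized statistic $\hat T$ of $n$ observations such that, for every $F\in\cF$, the laws $\cL_Q(\hat T)$ and $\cL_{Q'}(T)$ have a coupling with
\begin{align}
P\big(\rho(\hat T,T)>Cr\big)\le C\,P\Big(\min_{1\le l\le R}\rho(T,T_l)>r\Big)+CR\Delta\qquad\text{for all }r>0.\label{4.1}
\end{align}
Here $T_1,\ldots,T_R$ are independent copies of $T$.
\end{theorem}

For $R=1$, the distance from $\hat T$ to $T$ is at most of the order of the fluctuations of $T$. The triangle inequality then gives, for all $\omega\in\cA$ and $r>0$,
\begin{align}
P_Q\big(\rho(\hat T,\omega)>Cr\big)\le C\,P_{Q'}\big(\rho(T,\omega)>r\big)+C\Delta.\label{4.2}
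\end{align}
Hence, when $\Delta\to0$, rates of convergence in probability carry over in both directions, for every parameter and every such metric. The space $\cA$ may itself be a space of curves in $\Omega$. If $R$ tends slowly to infinity and the rescaled law of $T$ is tight, then $\rho(\hat T,T)$ is of smaller order than the fluctuations of $T$, and the limit law carries over too.

The proof starts from an exponentially long list of candidate values of $T$. Each round uses fresh data and raises the length of the list to a power $O(h^{1/2})$, up to a polynomial factor. A bounded number of rounds therefore gives a list to which the argument of Theorem~\ref{th1} applies. This is why no logarithmic factor appears.

\section{Application to Fr\'echet Regression}\label{Sec5}

We first consider asymptotic distributions. Random elements $T_k$ of $\Omega$ are called \textit{tight at scale $\delta_k$} if, for each $\gamma>0$, there is a $B<\infty$ with the following property: for all large $k$, some $B$ nonrandom balls of radius $\gamma\delta_k$ contain $T_k$ with probability at least $1-\gamma$. This holds in a separable Banach space if $(T_k-\omega)/\delta_k$ converges in distribution. It holds on a Riemannian manifold if $d(T_k,\omega)=O_P(\delta_k)$ and $\delta_k\to0$.

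\begin{corollary}\label{cr1}
Let $x\in[0,1]^p$, possibly on the boundary. Let $k=k_n\to\infty$ with $k=o(n^{2\beta/(2\beta+p)})$, and let $T_k$ be any $\Omega$-valued statistic of $k$ i.i.d.\ responses from $P_x$. There are randomized statistics $\hat m_n$ of $n$ observations from $F$ such that the following hold for every $F\in\cF$ and all $\delta_k>0$.
\begin{itemize}
\item[(a)] If $d(T_k,m_\oplus(x))=O_P(\delta_k)$, then $d(\hat m_n,m_\oplus(x))=O_P(\delta_k)$.
\item[(b)] If $T_k$ is tight at scale $\delta_k$, then $\hat m_n$ and $T_k$ can be coupled so that $d(\hat m_n,T_k)=o_P(\delta_k)$.
\end{itemize}
\end{corollary}

For $\beta=2$, $p=1$ and $k\asymp nh$, the condition on $k$ is the undersmoothing condition $nh^5\to0$ of [Iida, Shiraishi and Ogata (2025)]. At an interior point with $\beta\le2$, one could simply use the $k$ nearest responses. The corollary is of interest for $\beta>2$, and at the boundary for $\beta>1$.

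As an example, let $\Omega$ be a compact manifold, such as an ellipsoid or a torus, and let $T_k$ be the sample Fr\'echet mean. By part (b), for any $s>0$ and any law $\Lambda$,
\[
k^{s}\log_{m_\oplus(x)}T_k\leadsto\Lambda\quad\Longrightarrow\quad k^{s}\log_{m_\oplus(x)}\hat m_n\leadsto\Lambda.
\]
This covers Gaussian and smeary limits alike, and $\hat m_n$ does not need to know which case applies. No condition on curvature or on the cut locus is added to those of the i.i.d.\ theorem. The von Mises model on the torus in [Iida, Shiraishi and Ogata (2025)] satisfies (H1) and (H2) for every $\beta$.

Next we consider confidence regions. Let $\psi=\psi(F)$ be a parameter in a complete separable metric space $(\cA,\rho)$ with $\rho\le1$. Examples are $m_\oplus(x)$, and the values of $m_\oplus$ at all nodes with the maximum metric, with $d$ replaced by $\min(d,1)$. In the second case a ball is a simultaneous confidence region.

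\begin{corollary}\label{cr2}
Let $(T,S)$ be a statistic of $n_0$ observations from $F_h$ with values in $\cA\times[0,1]$. If $n\ge Cn_0$, there is a randomized statistic $(\hat T,\hat S)$ of $n$ observations from $F$ such that, for all $F\in\cF$ and $r>0$,
\begin{align*}
P_F\big(\rho(\hat T,\psi)\le\hat S\big)&\ge P_{F_h}\big(\rho(T,\psi)\le S\big)-C\Delta,\\
P_F\big(\hat S>Cr+1/n\big)&\le C\,P_{F_h}\big(\rho(T,\psi)+S>r\big)+C\Delta.
\end{align*}
\end{corollary}

When $\Delta\to0$, a confidence ball for grouped data therefore yields one for regression data. Its asymptotic coverage is at least as large. Its radius is at most of the order of the original radius plus the original estimation error plus $1/n$.

Finally, tests carry over with their whole power function, by Theorem~\ref{th1} with $|\cC|=2$. For instance, let the response be a pair of random objects, and consider the hypothesis that $P_x$ is a product measure for every $x$. In the one-way layout, permuting one component within the groups gives a test of level $\alpha$ for any test statistic. If $nh^{2\beta}\to0$, there is thus a test for regression data with level $\alpha+o(1)$ and asymptotically the same power, uniformly over $\cF$, from $1+\eta$ times as many observations. This may be compared with [Kim et al.\ (2022)], who permute within bins of the original data.

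\section{Conclusion}\label{Sec6}

Under (H1) and (H2), regression with arbitrary responses and a sufficiently fine one-way layout are asymptotically equivalent for decision problems with moderately many actions. For estimation under any complete separable metric, they are equivalent up to constant factors. The geometry of the response space enters only through the theory for grouped data.

The results have several limitations. The procedures solve convex feasibility problems whose size is at least exponential in $n$, and we give no efficient implementation. The smoothness $\beta$ must be known, and the mesh must undersmooth. We do not know whether the constant factor in the sample size of Theorem~\ref{th2} is necessary. We also do not know the largest admissible order of $\log|\cC|$ in Theorem~\ref{th1}.

\section*{References}
\begin{description}
\small
\item Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \textit{Ann. Statist.} 33, 1225--1259.
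\item Blackwell, D. (1953). Equivalent comparisons of experiments. \textit{Ann. Math. Statist.} 24, 265--272.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \textit{Math. Z.} 180, 225--234.
\item Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \textit{Ann. Statist.} 24, 2384--2398.
\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item COIN (2026). COIN: Criterion-based object inference. arXiv:2612.08406.
\item Davis, P. J. and Rabinowitz, P. (1984). \textit{Methods of Numerical Integration}, 2nd ed. Academic Press.
\item Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \textit{Ann. Statist.} 47, 3360--3381.
\item Falk, M. and Reiss, R.-D. (1992). Statistical inference for conditional curves: Poisson process approach. \textit{Ann. Statist.} 20, 779--796.
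\item Fr\'echet, M. (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \textit{Ann. Inst. H. Poincar\'e} 10, 215--310.
\item Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \textit{Math. Methods Statist.} 11, 1--36.
\item Hopkins, M., Kane, D. M., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. \textit{Proc. Conference on Learning Theory}.
\item Hotz, T., Huckemann, S., Le, H., Marron, J. S., Mattingly, J. C., Miller, E., Nolen, J., Owen, M., Patrangenaru, V. and Skwerer, S. (2013). Sticky central limit theorems on open books. \textit{Ann. Appl. Probab.} 23, 2238--2258.
\item Iida, Y., Shiraishi, H. and Ogata, H. (2025). Local Fr\'echet regression via RKHS embedding and its applications to data analysis on manifolds. arXiv:2507.03288.
\item Im, C. J. and Kurisu, D. (2026). Robust local Fr\'echet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.
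\item Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. \textit{Ann. Statist.} 50, 3388--3414.
\item Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. \textit{IEEE Trans. Inform. Theory} 57, 2440--2450.
\item Kuratowski, K. and Ryll-Nardzewski, C. (1965). A general theorem on selectors. \textit{Bull. Acad. Polon. Sci.} 13, 397--403.
\item Le Cam, L. (1964). Sufficiency and approximate sufficiency. \textit{Ann. Math. Statist.} 35, 1419--1455.
\item Lesieur, T., Krzakala, F. and Zdeborov\'a, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \textit{Proc. Allerton Conference}.
\item Miyazaki, R. and Im, C. J. (2026). Inference for conditional Fr\'echet means via Riemannian robust bias correction. arXiv:2611.01857.
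\item Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. \textit{Geom. Funct. Anal.} 23, 1062--1097.
\item Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \textit{Ann. Statist.} 47, 691--719.
\item Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \textit{Ann. Statist.} 36, 1957--1982.
\item Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \textit{Electron. J. Stat.} 16, 4679--4741.
\item Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.
\item Torgersen, E. N. (1970). Comparison of experiments when the parameter space is finite. \textit{Z. Wahrsch. Verw. Gebiete} 16, 219--249.
\end{description}

\appendix
\section{PROOFS}

\subsection{Three lemmas}

\begin{lemma}\label{le1}
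Let $\pi$ and $\pi'$ be probability measures on Polish spaces $\cZ$ and $\cZ'$, and let $0<\gamma<1$. Let $\Theta$ be a finite-dimensional convex set of pairs $(\theta,\theta')$ of measurable functions on $\cZ$ and $\cZ'$, with $|\theta|,|\theta'|\le\varepsilon$ and $\int\theta\,d\pi=\int\theta'\,d\pi'=0$. Suppose that any two pairs in $\Theta$ satisfy
\begin{align}
\int(\theta_1'-\theta_2')^2\,d\pi'\le(1-\gamma)\int(\theta_1-\theta_2)^2\,d\pi.\label{A1}
\end{align}
Suppose that $q=\gamma/(26\varepsilon)\ge2$, and put $a=1/(q-1)$. For $\vartheta=(\theta_i,\theta_i')_{i\le N}\in\Theta^N$, let
\[
Z\sim\bigotimes_{i\le N}(1+\theta_i)\pi,\qquad Z'\sim\bigotimes_{i\le N}(1+\theta_i')\pi'.
\]
Then, for every measurable $\varphi:\cZ'^N\to\mathbb{N}$, there is a Markov kernel $\nu$ from $\cZ^N$ to $\mathbb{N}$ such that
\begin{align}
\E_\vartheta[\nu(u\mid Z)]\ge P_\vartheta(\varphi(Z')=u)^{1+a}\qquad\text{for all }u\in\mathbb{N},\ \vartheta\in\Theta^N.\label{A2}
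\end{align}
If $\varphi$ depends measurably on a parameter, then $\nu$ can be chosen to do so as well.
\end{lemma}

\begin{proof}
\textit{Step 1: one coordinate.} Let $A\in[0,\infty)^M$ be nonzero and $b\in[-\varepsilon,\varepsilon]^M$. For $0\le t\le1$, put $\chi(t)=\|(A_u(1+tb_u))_u\|_q$. Let $\mu_t$ be the probability vector proportional to $A_u^q(1+tb_u)^q$. Differentiation gives $\chi'(0)=\chi(0)\sum_u\mu_0(u)b_u$ and
\[
\chi''(t)=\frac{q-1}{2}\,\chi(t)\sum_{u,w}\mu_t(u)\mu_t(w)\frac{(b_u-b_w)^2}{(1+tb_u)^2(1+tb_w)^2}.
\]
Put $\tau=q\varepsilon=\gamma/26$. We have $|\log(1+tb_u)|\le2\varepsilon\le\tau$. Hence $\chi(t)$, each $\mu_t(u)$ and the denominator differ from their values at $t=0$ by factors of at most $e^{\tau}$, $e^{4\tau}$ and $e^{4\tau}$, respectively. Therefore
\[
e^{-13\tau}\chi''(0)\le\chi''(t)\le e^{13\tau}\chi''(0).
\]
Now let $(\theta_u,\theta_u')\in\Theta$ for $u\le M$. Apply Taylor's formula with $b_u=\theta_u'(z')$ and with $b_u=\theta_u(z)$, and integrate. The first-order terms vanish. By \eqref{A1}, the integral of $\chi''(0)$ in the first case is at most $1-\gamma$ times that in the second. Since $e^{26\tau}(1-\gamma)\le1$, we obtain
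\begin{align}
\int\big\|(A_u(1+\theta_u'))_u\big\|_q\,d\pi'\le\int\big\|(A_u(1+\theta_u))_u\big\|_q\,d\pi.\label{A3}
\end{align}

\textit{Step 2: all coordinates.} Take finitely many $\vartheta^l\in\Theta^N$ and numbers $\alpha_{ul}\ge0$, $u\le M$. For $0\le i\le N$, define the vector $\Lambda^i$ by
\[
\Lambda^i_u=\sum_l\alpha_{ul}\prod_{j\le i}\big(1+\theta^l_j(z_j)\big)\prod_{j>i}\big(1+\theta'^{\,l}_j(z_j')\big).
\]
Let $I_i$ be the integral of $\|\Lambda^i\|_q$ against $\pi^{\otimes i}\otimes\pi'^{\otimes(N-i)}$. Fix all coordinates except the $i$-th. Then $\Lambda^{i-1}_u=A_u(1+\theta_u'(z_i'))$ and $\Lambda^i_u=A_u(1+\theta_u(z_i))$. Here $A_u\ge0$, and $(\theta_u,\theta_u')$ is a convex combination of the pairs $(\theta_i^l,\theta_i'^{\,l})$, so it lies in $\Theta$. By \eqref{A3}, $I_{i-1}\le I_i$. Consequently
\begin{align}
\sum_{u,l}\alpha_{ul}P_{\vartheta^l}(\varphi(Z')=u)=\int\sum_{u\le M}\mathbf{1}\{\varphi=u\}\Lambda^0_u\,d\pi'^{\otimes N}\le I_0\le I_N.\label{A4}
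\end{align}

\textit{Step 3: duality.} Let $\cK$ be the set of sequences $\zeta=(\zeta_u)$ of nonnegative elements of $L^2(\pi^{\otimes N})$ with $\sum_u\zeta_u^{1+a}\le1$ almost everywhere. It is convex, and it is compact and metrizable for coordinatewise weak convergence. Since $1+a$ is the exponent conjugate to $q$,
\[
I_N=\max_{\zeta\in\cK}\int\sum_{u\le M}\zeta_u\Lambda^N_u\,d\pi^{\otimes N}=\max_{\zeta\in\cK}\sum_{u,l}\alpha_{ul}\E_{\vartheta^l}[\zeta_u(Z)].
\]
The arrays $(\E_{\vartheta^l}[\zeta_u(Z)]-P_{\vartheta^l}(\varphi(Z')=u))_{u,l}$, $\zeta\in\cK$, form a compact convex set. If it missed the nonnegative orthant, a strictly separating $\alpha\ge0$ would contradict \eqref{A4}. Thus any finitely many of the inequalities
\begin{align}
\E_\vartheta[\zeta_u(Z)]\ge P_\vartheta(\varphi(Z')=u)\label{A5}
\end{align}
have a common solution in $\cK$. By compactness, all of them do. Put $\nu(u\mid z)=\zeta_u(z)^{1+a}$, and give the remaining mass to $u=1$. Jensen's inequality yields \eqref{A2}.

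Finally, let $\varphi$ depend on a parameter. Both sides of \eqref{A5} are continuous in $\vartheta$, so countably many of the inequalities suffice. In each, the left side is continuous in $\zeta$ and the right side is measurable in the parameter. By compactness, the set of parameters for which a given closed subset of $\cK$ contains a solution is therefore measurable. The selection theorem of [Kuratowski and Ryll-Nardzewski (1965)] gives a measurable choice of $\zeta$. Since $L^2(\pi^{\otimes N})$ is separable, it has a jointly measurable version.
\end{proof}

Let $\hat U$ be drawn from $\nu(\cdot\mid Z)$, and put $s_u=P_\vartheta(\varphi(Z')=u)$. Since $s-s^{1+a}\le as\log(1/s)$, inequality \eqref{A2} gives, for every nonempty finite $\cC$,
\begin{align}
\big\|\cL_\vartheta(\hat U)-\cL_\vartheta(\varphi(Z'))\big\|_{\TV}\le\sum_u(s_u-s_u^{1+a})\le P_\vartheta(\varphi(Z')\notin\cC)+a\log(e|\cC|).\label{A6}
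\end{align}

The next lemma is a special case of reverse hypercontractivity. We include a proof.

\begin{lemma}\label{le2}
Let $(Z_i,\Xi_i)$, $i\le N$, be independent pairs. Suppose that the conditional law of $\Xi_i$ given $Z_i$ has a density in $[7/8,9/8]$ with respect to the law of $\Xi_i$. If $0\le G\le1$ and $\E[G(\Xi)]>0$, then
\[
\E\Big[\frac{1}{\E[G(\Xi)\mid Z]}\Big]\le\big(\E\sqrt{G(\Xi)}\big)^{-2}\le\big(\E[G(\Xi)]\big)^{-2}.
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $G$ is bounded away from zero. Let $N=1$. Put $t=\sqrt{G(\Xi)}/\E\sqrt{G(\Xi)}-1$, $\delta=\E[t\mid Z]$ and $s=\E[t^2\mid Z]$. We have $\E t=0$ and $\E|t|\le2$. The density bound gives $|\delta|\le\E|t|/8\le1/4$ and $s\ge\frac78\E t^2\ge56\delta^2$. Hence
\[
(1-2\delta)(1+2\delta+s)=1-4\delta^2+s(1-2\delta)\ge1.
\]
It follows that $\E[(1+2\delta+s)^{-1}]\le\E[1-2\delta]=1$, which is the claim.

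For $N>1$, put $H(z,\xi)=\E[G(\Xi_1,\ldots,\Xi_{N-1},\xi)\mid(Z_1,\ldots,Z_{N-1})=z]$. Let $\E_z$ and $\E_\xi$ integrate over the laws of $(Z_1,\ldots,Z_{N-1})$ and $\Xi_N$. By the case $N=1$, the left side of the claim is at most $\E_z[(\E_\xi\sqrt H)^{-2}]$. The functional $u\mapsto(\E_zu^{-2})^{-1/2}$ is concave on positive functions. Together with the induction hypothesis, this gives
\[
\big(\E_z[(\E_\xi\sqrt H)^{-2}]\big)^{-1/2}\ge\E_\xi\big[(\E_zH^{-1})^{-1/2}\big]\ge\E\sqrt{G(\Xi)}.\qedhere
\]
\end{proof}

We encode an observation $(X,Y)$ as $(W,Z)$. If $X$ lies in the cube $c+h[0,1)^p$ of $D$, put $W=(c,Y)$ and $Z=(X-c)/h$. If $X\notin D$, put $W=(X,Y)$ and draw $Z$ independently, from $\pi^\circ$ in the regression model and from $\pi^\bullet$ in the grouped model. In both cases $(W,Z)$ determines $(X,Y)$.

\begin{lemma}\label{le3}
There are constants $h_0,C_1>0$, depending only on $\beta$, $p$ and $(L_j)$, with the following property. If $h\le h_0$, $nvh^{2\beta}\le1$ and $F\in\cF$, then there are laws $\tilde F$ and $\tilde F_h$ such that:
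\begin{itemize}
\item[(i)] $\|F^{\otimes n}-\tilde F^{\otimes n}\|_{\TV}$ and $\|F_h^{\otimes n}-\tilde F_h^{\otimes n}\|_{\TV}$ are at most $C(nvh^{2\beta})^{1/2}$.
\item[(ii)] $W$ has the same law under $\tilde F$ and $\tilde F_h$.
\item[(iii)] Given $W$, the law of $Z$ is $(1+\theta_W)\pi^\circ$ under $\tilde F$ and $(1+\theta_W)\pi^\bullet$ under $\tilde F_h$. Here $\theta_W\in\cP$ has mean zero, and $|\theta_W|\le\varepsilon:=C_1h^{1/2}$ on $[0,1]^p$.
\end{itemize}
\end{lemma}

\begin{proof}
On each cube of $D$, let $\tilde g_y$ be the polynomial in $\cP$ that interpolates $g_y$ at the nodes. Outside $D$, let $\tilde g_y=g_y$. Interpolation is bounded in the supremum norm and reproduces the Taylor polynomial of degree $\ell-1$. Hence $|\tilde g_y-g_y|\le CL(y)h^\beta$.

Let $\Omega_0=\{y:L(y)\le h^{-1/4}\}$. For $y\in\Omega_0$ we have $g_y\ge h^{1/4}$, and on each cube $\tilde g_y$ differs from $g_y(c)$ by at most $Ch^{3/4}$. So, for small $h$, $\tilde g_y$ is positive, and its ratio to its average over the cube is within $C_1h^{1/2}$ of one. Define
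\[
\tilde F\propto\mathbf{1}_{\Omega_0}(y)\,\tilde g_y(x)\,dx\,F_Y(dy),\qquad\tilde F_h\propto\mathbf{1}_{\Omega_0}(y)\,\tilde g_y(x)\,\lambda_h(dx)\,F_Y(dy).
\]
By \eqref{2.1}, $\tilde g_y$ has the same integral over each cube under $dx$ and $\lambda_h$. This proves (ii) and (iii), with $\theta_W=0$ outside $D$.

We have $1/L_1\le f\le L_1$. By (H2) and Markov's inequality, both $F$ and $F_h$ give the event $Y\notin\Omega_0$ probability at most $Ch^{2\beta+p}\le Cvh^{2\beta}$. The law $\tilde F_h$ is $F_h$ conditioned on $Y\in\Omega_0$, which gives the second bound in (i). Moreover,
\[
\iint\Big(\sqrt{g_y}-\sqrt{\mathbf{1}_{\Omega_0}(y)\tilde g_y}\Big)^2dx\,F_Y(dy)\le F_Y(\Omega_0^c)+\int_{\Omega_0}\int_D\frac{(g_y-\tilde g_y)^2}{g_y}\,dx\,F_Y(dy)\le Cvh^{2\beta}.
\]
Normalizing the second density at most doubles the Hellinger distance. The squared Hellinger distance is subadditive over products, and the first bound in (i) follows.
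\end{proof}

In the next proofs, $\tilde Q$ and $\tilde Q'$ are the laws of Lemma~\ref{le3} that correspond to $Q$ and $Q'$. Their reference measures, each equal to $\pi^\circ$ or $\pi^\bullet$, are denoted by $\pi_Q$ and $\pi_{Q'}$. We adjoin a symbol $*$, meaning that an observation is erased. Let $\cP_\varepsilon$ be the set of $\theta\in\cP$ with mean zero and $|\theta|\le\varepsilon$ on $[0,1]^p$, extended by $\theta(*)=0$. Given $W=(W_i)$ and a vector $z'$, let $T_W(z')$ be $T$ evaluated at the first $n_0$ observations $(W_i,z_i')$ with $z_i'\ne*$. If there are fewer than $n_0$ of them, let it be a fixed value.

\subsection{Theorem \ref{th1}}

Put $\gamma=\eta/4$. The bound is trivial for large $C$ unless $h\le h_0$, $nvh^{2\beta}\le1$ and $q=\gamma/(26\varepsilon)\ge2$, so we assume these. By Lemma~\ref{le3}(i), it suffices to prove the bound for $\tilde Q$ and $\tilde Q'$.

Apply Lemma~\ref{le1} with $N=n$ and
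\[
\pi=\pi_Q,\qquad\pi'=(1-\gamma)\pi_{Q'}+\gamma\delta_*,\qquad\Theta=\{(\theta,\theta):\theta\in\cP_\varepsilon\},\qquad\varphi=T_W.
\]
Condition \eqref{A1} holds with equality by \eqref{2.1}. Let $\nu_W$ be the resulting kernel, and draw $\hat T$ from $\nu_W(\cdot\mid Z)$. This construction does not involve $F$. An auxiliary variable in $T$ is treated in the same way as $W$.

Given $W$, let $Z'\sim\bigotimes_i(1+\theta_{W_i})\pi'$. We apply \eqref{A6} conditionally on $W$ and average. Since $a\le2/q\le Ch^{1/2}/\eta$, we get
\[
\big\|\cL_{\tilde Q}(\hat T)-\cL(T_W(Z'))\big\|_{\TV}\le P(T_W(Z')\notin\cC)+C\eta^{-1}h^{1/2}\log(e|\cC|).
\]
Each $Z_i'$ equals $*$ with probability $\gamma$, independently of $W_i$. By Lemma~\ref{le3}(ii) and (iii), the pairs $(W_i,Z_i')$ that are not erased are i.i.d.\ from $\tilde Q'$. Since $n_0\le(1-\eta/2)n$, Hoeffding's inequality shows that there are fewer than $n_0$ of them with probability at most $e^{-\eta^2n/8}$. So $\cL(T_W(Z'))$ is within $e^{-\eta^2n/8}$ of $\cL_{\tilde Q'}(T)$, and the theorem follows. \qed

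\subsection{Proposition \ref{pr1}}

Write $t$ and $t'$ for the first coordinates of $x$ and $x'$. Put
\[
e(x)=\tfrac14\big(t-\tfrac12,\ t^2-\tfrac13\big),\qquad w(x')=(8t',-4),\qquad b(x')=\big(t'-\tfrac12\big)^2+\tfrac1{12}.
\]
A direct computation gives
\begin{align}
\langle e(x),w(x')\rangle-b(x')=-(t-t')^2.\label{A7}
\end{align}
Let $F_Y$ be uniform on a set $\Omega_1\subset\Omega$ of $n^3$ points. Let $g_y=1+\langle\sigma_y,e\rangle$, where the $\sigma_y$ are independent and uniform on $\{-1,1\}^2$. For every $\sigma$, the resulting law $F$ satisfies (H1) with $L\equiv2$. Since $\int e\,d\lambda_h=0$, the response is uniform on $\Omega_1$ under $F_h$ as well. All probabilities below include the randomness of $\sigma$.

In a sample of size at most $n$ from $F$ or from $F_h$, the responses are distinct with probability tending to one. Given such a sample, the $\sigma_y$ remain independent. The conditional mean of $\sigma_y$ is $e(x)$ if $y$ was observed with covariate $x$, and it is zero if $y$ was not observed.

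Put $c=1/(8\ell A)$. Let $E_\sigma$ be the set of sequences $(x_j',y_j')_{j\le n_0}$ in which the $x_j'$ are nodes, the $y_j'$ are distinct points of $\Omega_1$, and
\[
\Gamma:=\sum_{j\le n_0}\big\{\langle\sigma_{y_j'},w(x_j')\rangle-b(x_j')\big\}\ge-c^2h^2n_0/4.
\]
For a sample from $F_h$ with distinct responses, $\Gamma$ has conditional mean zero by \eqref{A7}, and its conditional variance is at most $144n_0$. Since $n_0h^4\to\infty$, this sample lies in $E_\sigma$ with probability tending to one.

Now consider the sample from $F$. Given distinct responses, its covariates are i.i.d.\ uniform. The first coordinates of the nodes take $\ell/h$ values. The expected number of covariates whose first coordinate is within $ch$ of one of these values is at most $2c\ell n\le n_0/4$. So this number is at most $n_0/2$ with probability tending to one.

Condition on such a sample and on the random numbers used by $\hat T$. Suppose that $\hat T$ consists of nodes and distinct points of $\Omega_1$, since otherwise $\hat T\notin E_\sigma$. Each term of $\Gamma$ has conditional mean $-(t-t')^2$ if its response was observed, and at most $-1/12$ if it was not. Thus all terms have nonpositive mean, and at least $n_0/2$ have mean at most $-c^2h^2$. By Chebyshev's inequality, $P(\hat T\in E_\sigma)\to0$. Hence the average over $\sigma$ of the total variation distance tends to one. \qed

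\subsection{Theorem \ref{th2}}

We may assume that $h$ is below a small constant and that $R\Delta\le1$. Then $R\le h^{-1/3}$ and $n\le h^{-(2\beta+p)}$, and Lemma~\ref{le3} applies. We work under $\tilde Q$ and $\tilde Q'$ until the last step.

\textit{Step 1: adding noise.} Let $(e_j)$ be an orthonormal basis of the polynomials in $\cP$ with mean zero. By \eqref{2.1}, it is orthonormal for both reference measures. Choose $\kappa\in(0,1]$, depending only on $\ell$ and $p$, such that $\kappa|\sum_je_j(z)e_j(z')|\le1/20$ for all $z,z'\in[0,1]^p$. Given $Z_i$, draw $\Xi_i$ with density $1+\kappa\sum_je_j(Z_i)e_j$ with respect to $\pi_Q$. Given $W$, we then have $\Xi_i\sim(1+\kappa\theta_{W_i})\pi_Q$. The pairs $(Z_i,\Xi_i)$ satisfy the hypothesis of Lemma~\ref{le2} conditionally on $W$, because $[19/21,21/19]\subset[7/8,9/8]$.

We shall apply Lemma~\ref{le1} with $\Xi$ in place of $Z$ and with
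\[
\pi=\pi_Q,\qquad\pi'=\tfrac{\kappa^2}{2}\pi_{Q'}+\big(1-\tfrac{\kappa^2}{2}\big)\delta_*,\qquad\Theta=\{(\kappa\theta,\theta):\theta\in\cP_\varepsilon\},\qquad\gamma=\tfrac12.
\]
Then $a\le Ch^{1/2}$, so $2a\le h^{1/3}\le1/2$ for small $h$.

Put $J=\lceil3(2\beta+p)\rceil$. Form $(J+1)R+1$ disjoint blocks of $N=\lceil16n_0/\kappa^2\rceil$ observations, which is possible when $n\ge CRn_0$. For a block with data $(W,Z)$, let $Z'\sim\bigotimes_i(1+\theta_{W_i})\pi'$ given $W$. This vector is used only in the analysis. The expected number of its coordinates that are not erased is at least $8n_0$. By Chernoff's bound, $\cL(T_W(Z'))$ is within $e^{-n_0}$ of $\cL_{\tilde Q'}(T)$.

\textit{Step 2: the lists.} We construct lists $\cU_0,\ldots,\cU_J$ of points of $\cA$, with nonrandom lengths $M_0,\ldots,M_J$. Each round uses $R$ new blocks.

In round $0$, each block contributes the values $T_W(z')$ at $\lceil2^Nh^{-2}\rceil$ independent draws $z'$ from $\pi'^{\otimes N}$.

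In round $j\ge1$, consider one block. Let $\varphi(z')$ be the index of the first entry of $\cU_{j-1}$ nearest to $T_W(z')$. Let $\nu$ be the kernel of Lemma~\ref{le1}, with any mass outside $\{1,\ldots,M_{j-1}\}$ moved to $1$. The block contributes $\lceil h^{-4}M_{j-1}^{2a}\rceil$ entries of $\cU_{j-1}$. Each is obtained independently, given the data, by drawing a fresh $\Xi$ and then an index from $\nu(\cdot\mid\Xi)$.

With $\lambda=\log(2Rh^{-4})$, we have $\log M_0\le\lambda+n$ and $\log M_j\le\lambda+h^{1/3}\log M_{j-1}$. Hence
\begin{align}
\log M_J\le2\lambda+h^{J/3}n\le C\log(1/h).\label{A8}
\end{align}

\textit{Step 3: the lists stay close to likely values.} Fix $\omega\in\cA$ and $r>0$, and put $s(\omega)=P_{\tilde Q'}(\rho(T,\omega)>r)$. Call a block good if
\[
P\big(\rho(T_W(Z'),\omega)\le r\mid W\big)\ge h.
\]
By Markov's inequality, a block fails to be good with probability at most
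\[
\frac{s(\omega)+e^{-n_0}}{1-h}\le s(\omega)+2h+2e^{-n_0}.
\]

Consider a good block in round $0$. The conditional law of $Z'$ has density at most $2^N$ with respect to $\pi'^{\otimes N}$. So each draw gives a point within $r$ of $\omega$ with probability at least $h2^{-N}$. All draws fail with probability at most $e^{-1/h}\le h$.

Consider a good block in round $j\ge1$, and condition on its $W$ and on the earlier rounds. Put $r_{j-1}=\rho(\omega,\cU_{j-1})$. Let $V$ be the set of indices of the entries within $r_{j-1}+2r$ of $\omega$. If $\rho(T_W(z'),\omega)\le r$, then the entry nearest to $T_W(z')$ is within $r_{j-1}+r$ of it, so $\varphi(z')\in V$. Put $G(\xi)=\nu(V\mid\xi)$. By \eqref{A2} and convexity,
\[
\E[G(\Xi)]\ge\sum_{u\in V}P(\varphi(Z')=u)^{1+a}\ge M_{j-1}^{-a}h^{1+a}\ge M_{j-1}^{-a}h^{3/2}.
\]
Write $\bar G=\E[G(\Xi)\mid Z]$, and let $K=\lceil h^{-4}M_{j-1}^{2a}\rceil$ be the number of draws. By Lemma~\ref{le2}, all draws miss $V$ with probability
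\[
\E[(1-\bar G)^K]\le K^{-1}\E[1/\bar G]\le K^{-1}M_{j-1}^{2a}h^{-3}\le h.
\]

Given the earlier rounds, the $R$ blocks of a round are independent. So they all fail with probability at most $s(\omega)^R+R(3h+2e^{-n_0})$. If no round fails, then $r_0\le r$ and $r_j\le r_{j-1}+2r$ for each $j$. Therefore
\[
P\big(\rho(\omega,\cU_J)>(2J+1)r\big)\le(J+1)\big\{s(\omega)^R+R(3h+2e^{-n_0})\big\}.
\]
Now let $T\sim\cL_{\tilde Q'}(T)$ be independent of $\cU_J$, and integrate over $\omega=T$. Since $\E[s(T)^R]=P(\min_l\rho(T,T_l)>r)$, we obtain
\begin{align}
P\big(\rho(T,\cU_J)>(2J+1)r\big)\le(J+1)\,P\Big(\min_{l\le R}\rho(T,T_l)>r\Big)+CR\Delta.\label{A9}
\end{align}

\textit{Step 4: the output.} Process the last block as in rounds $j\ge1$, with the list $\cU_J$, but make only one draw. Let $\hat T$ be the entry drawn. The construction does not involve $F$, $\omega$ or $r$.

Condition on $\cU_J$. By \eqref{A6} and \eqref{A8}, the law of $\hat T$ is within $a\log(eM_J)+e^{-n_0}\le C\Delta$ of the law of the entry nearest to $T$. Couple these two maximally. Then $\rho(\hat T,T)=\rho(T,\cU_J)$ except with probability $C\Delta$, and \eqref{A9} gives \eqref{4.1} under $\tilde Q$ and $\tilde Q'$.

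Finally, $(R+1)n_0\le n$. By Lemma~\ref{le3}(i), passing to $Q$ and $Q'$ changes the laws of $\hat T$ and of $(T,T_1,\ldots,T_R)$ by at most $C\Delta$ in total variation. Gluing the coupling above to maximal couplings for $\hat T$ and for $T$ completes the proof. \qed

\subsection{Corollary \ref{cr1}}

After reflecting coordinates, we may assume that $x\in[0,1/2]^p$. Choose $h=h_n\le1/2$ with $nh^{2\beta+p}\to0$ and $nh^p/k\to\infty$, which is possible by the condition on $k$. Let $D=x+h[0,1)^p$, so that $x$ is a node and $v=h^p$. Let $R\to\infty$ so slowly that $n_0=\lfloor n/(CR)\rfloor$ satisfies $n_0h^p/k\to\infty$ and $R\Delta\to0$.

For a sample of size $n_0$ from $F_h$, let $T$ be $T_k$ evaluated at the first $k$ responses at $x$, or a fixed point if there are fewer than $k$. Since $1/L_1\le f\le L_1$, we have $F_h(X=x)\ge h^p/C$. Hence the laws of $T$ and $T_k$ differ by $o(1)$ in total variation. Let $\hat m_n$ be the statistic $\hat T$ of Theorem~\ref{th2}, and denote the independent copies of $T$ there by $T^{(1)},\ldots,T^{(R)}$.

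For (a), we have $\min_ld(T,T^{(l)})\le d(T,T^{(1)})=O_P(\delta_k)$. So \eqref{4.1} gives $d(\hat m_n,T)=O_P(\delta_k)$, and the triangle inequality applies.

For (b), fix $\gamma>0$. For large $k$, there are $B$ disjoint sets of diameter at most $2\gamma\delta_k$ that contain $T$ with probabilities $s_1,\ldots,s_B$, where $\sum_is_i\ge1-\gamma-o(1)$. Hence
\[
P\Big(\min_{l\le R}d(T,T^{(l)})>2\gamma\delta_k\Big)\le\gamma+o(1)+\sum_{i\le B}s_i(1-s_i)^R\le\gamma+o(1)+B/R.
\]
By \eqref{4.1}, $\limsup P(d(\hat m_n,T)>2C\gamma\delta_k)\le C\gamma$. The coupling does not depend on $\gamma$, so $d(\hat m_n,T)=o_P(\delta_k)$. It remains to couple $T$ and $T_k$ maximally. \qed

\subsection{Corollary \ref{cr2}}

We may assume that $h\le1/2$ and $\Delta\le1$, so that $\log n\le C\log(1/h)$. Obtain $\hat T$ from one half of the data by Theorem~\ref{th2} with $R=1$. For $\omega\in\cA$, the statistic
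\[
S_\omega=n^{-1}\big\lceil n\{S+\rho(\omega,T)\}\big\rceil
\]
takes at most $2n+1$ values. Apply Theorem~\ref{th1} with $\eta=1$ to the other half of the data. This gives $\hat S_\omega$, measurable in $\omega$, whose law is within $C\Delta$ of the law of $S_\omega$. Put $\hat S=\hat S_{\hat T}$.

If $\rho(T,\psi)\le S$, then $\rho(\omega,\psi)\le S_\omega$ for every $\omega$. Conditioning on $\hat T=\omega$ gives the first inequality. For the second, note that
\[
S_\omega\le\rho(\omega,\psi)+\rho(T,\psi)+S+1/n.
\]
We condition on $\hat T=\omega$ again and bound $\rho(\hat T,\psi)$ by \eqref{4.2}. \qed

\end{document}
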